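# Minimax rates and an exact constant for deconvolving densities with Gaussian tails in a two-level heteroscedastic model

Claude

*Autonomous unpublished manuscript*

**Abstract:** A density is observed through two independent samples of size $n$. The first carries an additive error with unknown density. The second carries $\sigma$ times a sum of $m$ such errors, where $m\ge1$ and $\sigma\in(0,1)$ are known. For centred, $\beta$-smooth targets with a Gaussian envelope, Meister, Stadtmüller and Wagner (2010) proved the risk bound $(\log\log n/\log n)^\beta$ when $\sigma\le1/m$, and the lower bound $(\log n)^{-\beta}$ when $m=1$. We find the minimax rate on their classes for all $m$ and $\sigma$, provided that the envelope is high enough. It is $(\log\log n/\log n)^\beta$ unless $m\sigma^k=1$ for an integer $k\ge2$, in which case the exponent drops to $(1-2/k)\min\{\beta,k\}$. Outside these resonant cases, we remove the iterated logarithm for ordinary smooth and for sub-Gaussian errors, and we find the exact constant of the worst-case risk on Sobolev classes with a Gaussian envelope. One estimator attains all the upper bounds. It uses the envelope, but neither $\beta$ nor any information on the error density.

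**AMS subject classifications:** Primary 62G07; secondary 62C20.

**Keywords and phrases:** Entire functions, measurement errors, minimax constants, statistical inverse problems, unknown error density.

## 1. Introduction and model

A density observed through additive noise is usually recovered by dividing by the characteristic function of the noise; see Carroll and Hall (1988), Stefanski and Carroll (1990) and Fan (1991). When the noise law is unknown, other information must take its place. Common substitutes are a separate sample of errors (Neumann (1997), Johannes (2009)) and repeated measurements of each individual (Li and Vuong (1998), Delaigle et al. (2008)).

Meister, Stadtmüller and Wagner (2010), MSW for short, showed that two unpaired samples with different noise levels can suffice. Their data are
$$Y_j=X_j+\varepsilon_j,\qquad Y_j'=X_j'+\sigma\sum_{l=1}^m\varepsilon'_{j,l},\qquad j=1,\dots,n.\tag{1.1}$$
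All variables on the right are independent. The $X_j,X'_j$ have the target density $f_X$, and all errors have an unknown density $f_\varepsilon$. The integer $m\geq1$ and the number $\sigma\in(0,1)$ are known. The case $m=1$ describes two instruments with a known ratio of precisions. The case $\sigma=1/m$ arises when only averages of replicates are reported, as in Linton and Whang (2002).

MSW work with a class $\mathcal F$ of smooth targets with Gaussian tails and a very large error class $\mathcal G$. For $\sigma\le1/m$, their main theorem bounds the mean integrated squared error by a multiple of $(\log\log n/\log n)^\beta$. For $m=1$, they prove a lower bound of order $(\log n)^{-\beta}$ on a subclass $\mathcal G'$ of ordinary smooth errors. This leaves the minimax rate open on both error classes.

We call $(m,\sigma)$ *resonant of order $k$* if $m\sigma^k=1$ for an integer $k\ge2$. No pair considered by MSW is resonant. Our results are as follows; as in MSW, the lower bounds on $\mathcal F$ require a sufficiently high envelope.

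1. Without resonance, the rate $(\log n)^{-\beta}$ is attained and optimal on $\mathcal G'$. It is also attained for normal errors and for all bounded errors.
2. Without resonance, the minimax rate on $\mathcal G$ is $(\log\log n/\log n)^\beta$. On Sobolev classes with a Gaussian envelope we find the exact constant.
3. At a resonance of order $k$, the minimax rate on $\mathcal G$ is $(\log\log n/\log n)^{(1-2/k)\min\{\beta,k\}}$. In particular, uniformly consistent estimation is possible if and only if $m\sigma^2\ne1$.

Rates with an iterated logarithm are known in other models where a characteristic function is extrapolated from a bounded interval. Meister (2007) treats compactly supported targets, Gassiat et al. (2022) multivariate signals with independent noise coordinates, and Capitao-Miniconi et al. (2024) paired replicates. The last two papers rely on dependence between coordinates, which is absent from (1.1). From them we take the idea of testing analytic candidates with a contrast that involves no division.

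The telescoping product in Lemma 4.2 comes from MSW and Belomestny (2003), and our local lower bound extends the construction of MSW. The cumulant bound in Lemma 4.2 is akin to stable versions of the Marcinkiewicz theorem; see Eremenko and Fryntov (2021). Butucea and Tsybakov (2008) obtained exact constants in bias-dominated deconvolution with known errors.

Section 2 defines the classes and the estimator, Section 3 states the results, and Section 4 contains the proofs. Our estimator is a theoretical construction, and we make no claim about its computation.

## 2. Methodology

We write $f^{ft}(t)=\int e^{itx}f(x)\,dx$ and abbreviate $F=f^{ft}$, $G=g^{ft}$ and $\varphi=f_\varepsilon^{ft}$. Fix $C_2>0$ and $C_1>\sqrt{C_2/\pi}$. Let $\mathcal E$ be the set of densities $f$ with mean zero and $f(x)\le C_1e^{-C_2x^2}$. Their Fourier transforms are entire, and
$$|F(x+iy)|\le C_3e^{y^2/(4C_2)},\qquad C_3=C_1\sqrt{\pi/C_2}>1.\tag{2.1}$$

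For an integer $\beta\ge1$, the class $\mathcal F$ consists of the $\beta$ times continuously differentiable $f\in\mathcal E$ with
$$|f^{(j)}(x)|\le C_1e^{-C_2x^2},\qquad j=0,\dots,\beta.$$
This is the class of MSW, without their restriction $C_2>1/4$. For real $\beta>0$ we also use
$$\mathcal S=\{f\in\mathcal E:\ |f|_\beta\le L\},\qquad |f|_\beta^2=\frac1{2\pi}\int|t|^{2\beta}|F(t)|^2dt.$$
We have $\mathcal F\subset\mathcal S$ when $L^2=C_1^2\sqrt{\pi/(2C_2)}$.

The error class $\mathcal G=\mathcal G_{T_0,T_1}$, with $T_0,T_1>0$, contains the densities satisfying $|\varphi(t)-1|\le T_1|t|$ for $|t|\le T_0$. Its subclass $\mathcal G'$ is defined by $|\varphi(t)|\ge C(1+|t|^\alpha)^{-1}$ for all $t$, with fixed $C\in(0,1)$ and $\alpha>0$. We identify error densities with their characteristic functions when convenient.

Let $k$ be the order of resonance, with $k=\infty$ if there is none, and put
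$$\beta_k=(1-2/k)\min\{\beta,k\},\qquad\beta_\infty=\beta.$$
To see why $k$ matters, note that the $j$th cumulant of the error, if it exists, enters the two samples with weights $1$ and $m\sigma^j$. For $j=k$ the weights agree, so comparing the samples does not isolate the $k$th cumulant of the target.

Let $\Psi_1(t)=F(t)\varphi(t)$ and $\Psi_2(t)=F(t)\varphi(\sigma t)^m$ be the characteristic functions of $Y_1$ and $Y_1'$, where $f=f_X$. Every candidate $g\in\mathcal E$ satisfies
$$G(t)\Psi_1(\sigma t)^m-G(\sigma t)^m\Psi_2(t)=\varphi(\sigma t)^mD(t),\tag{2.2}$$
where
$$D(z)=G(z)F(\sigma z)^m-F(z)G(\sigma z)^m.$$
Let $\hat\Psi_1,\hat\Psi_2$ be the empirical characteristic functions, and let $\|\cdot\|_w$ be the $L_2$-norm with weight $w(t)=1/(\pi(1+t^2))$. We retain the candidates in
$$\mathcal C_n=\Big\{g\in\mathcal E:\ \big\|G\,\hat\Psi_1(\sigma\cdot)^m-G(\sigma\cdot)^m\hat\Psi_2\big\|_w<\delta_n\Big\},\qquad\delta_n=n^{-1/2}e^{\sqrt{\log n}}.$$
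For real $t$, let $\hat F(t)$ be the point of smallest modulus in the closed convex hull of $\{G(t):g\in\mathcal C_n\}$. Put $\hat F=0$ if $\mathcal C_n$ is empty. The estimator $\hat f_X$ is the inverse Fourier transform of $\hat F$ in $L_2(\mathbb R)$.

The hulls do not change when $\mathcal E$ is replaced by a countable $L_1$-dense subset, so $\hat F$ is measurable. Since $\hat F(-t)=\overline{\hat F(t)}$, the estimator is real. Since $|\hat F|\le|G|$ for every $g\in\mathcal C_n$, we always have
$$\|\hat f_X-f_X\|_2^2\le4C_1.\tag{2.3}$$
Projection onto a closed convex set does not increase distances. Hence, if $f_X\in\mathcal C_n$,
$$|\hat F(t)-F(t)|\le\min\Big\{|F(t)|,\ \sup_{g\in\mathcal C_n}|G(t)-F(t)|\Big\}.\tag{2.4}$$
This inequality is the reason why no bandwidth is needed.

## 3. Asymptotic properties

We write $\mathcal R_n(\mathcal A,\mathcal B)$ for the infimum, over all estimators $\tilde f$ in model (1.1), of $\sup_{f_X\in\mathcal A,\,f_\varepsilon\in\mathcal B}E\|\tilde f-f_X\|_2^2$.

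### 3.1. Convergence rates – upper bounds

The error law enters the upper bound only through the Lebesgue measure
$$\ell_n(r)=\operatorname{meas}\{t\in[0,r]:\ |\varphi(t)|^m\ge n^{-1/4}\}.$$

**Theorem 3.1.** *Let $m\ge1$, $\sigma\in(0,1)$ and $\beta,L>0$. There are constants $c_0,C_0>0$, depending only on these parameters and on $C_1,C_2$, with the following property. For every $n$, every error law and every $r\ge1$ such that $\ell_n(r)>0$ and*
$$r^2\log\big(er/\ell_n(r)\big)\le c_0\log n,\tag{3.1}$$
*we have*
$$\sup_{f_X\in\mathcal S}E\|\hat f_X-f_X\|_2^2\le C_0\,r^{-2\beta_k}.$$

For $B>0$ and $\tau\in(0,1]$, let $\mathcal H=\mathcal H_{B,\tau}$ be the class of error densities with
$$\operatorname{meas}\{t\in[0,r]:\ |\varphi(t)|\ge e^{-Br^2}\}\ge\tau r\qquad\text{for all }r\ge1.$$

**Corollary 3.2.** *In the setting of Theorem 3.1,*
$$\sup_{f_X\in\mathcal S,\,f_\varepsilon\in\mathcal G}E\|\hat f_X-f_X\|_2^2=O\Big(\Big(\frac{\log\log n}{\log n}\Big)^{\beta_k}\Big),$$
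$$\sup_{f_X\in\mathcal S,\,f_\varepsilon\in\mathcal H}E\|\hat f_X-f_X\|_2^2=O\big((\log n)^{-\beta_k}\big).$$
*The class $\mathcal G'$ is contained in some $\mathcal H_{B,1}$. Each error density with $Ee^{a\varepsilon_1^2}<\infty$ for some $a>0$ belongs to some $\mathcal H_{B,1/2}$.*

The first bound contains the rate in Theorem 3.1 of MSW, and the second improves it. Members of $\mathcal H$ may have characteristic functions with zeros, as uniform densities do.

### 3.2. Convergence rates – lower bounds

For $\varphi_*\in\mathcal G$ and $\delta\in(0,1)$, let $\mathcal N(\varphi_*,\delta)$ be the set of error densities with
$$|\varphi(t)-\varphi_*(t)|\le\delta\min\{1,|t|\}\,|\varphi_*(t)|\qquad\text{for all }t.$$

**Theorem 3.3.** *Let $m\ge1$, $\sigma\in(0,1)$, and let $\beta\ge1$ be an integer. Assume $C_1\ge C_1^*$, where $C_1^*$ is a constant depending only on $\beta$ and $C_2$.*

*(a) For every $\varphi_*\in\mathcal G$ and $\delta\in(0,1)$,*
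$$\liminf_{n\to\infty}\ (\log n)^\beta\,\mathcal R_n(\mathcal F,\mathcal N(\varphi_*,\delta))>0.$$

*(b) For all $T_0,T_1>0$,*
$$\liminf_{n\to\infty}\ \Big(\frac{\log n}{\log\log n}\Big)^{\beta_k}\mathcal R_n(\mathcal F,\mathcal G)>0.$$

By part (a), an arbitrarily small relative uncertainty about any error law in $\mathcal G$ forces a logarithmic rate.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3,*
$$\mathcal R_n(\mathcal F,\mathcal G)\asymp\Big(\frac{\log\log n}{\log n}\Big)^{\beta_k}.$$
*If $k=\infty$, then $\mathcal R_n(\mathcal F,\mathcal B)\asymp(\log n)^{-\beta}$ for $\mathcal B=\mathcal G'$, and also for $\mathcal B=\mathcal N(\varphi_*,\delta)$ whenever $\varphi_*\in\mathcal G\cap\mathcal H$.*

At a resonance, smoothness beyond $\beta=k$ brings no gain on $\mathcal G$. We do not determine the minimax rate on $\mathcal G'$ for $3\le k<\infty$.

### 3.3. The exact constant

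Put $L_0=\inf_{f\in\mathcal E}|f|_\beta$. This number is finite because $\mathcal E$ contains a normal density.

**Theorem 3.5.** *Let $k=\infty$, $\beta>0$ and $L>L_0$. For all $T_0,T_1>0$,*
$$\mathcal R_n(\mathcal S,\mathcal G)=(1+o(1))\,(L^2-L_0^2)\Big(\frac{\log\log n}{4C_2\log n}\Big)^\beta,$$
*and $\hat f_X$ attains this asymptotic risk.*

The constant does not depend on $m$, $\sigma$, $T_0$ or $T_1$.

## 4. Proofs

We write const. for positive constants that depend only on fixed parameters, and $M(H,R)=\max_{|z|\le R}|H(z)|$. We use the following case of the minimum modulus theorem (Levin (1980), Chapter I, Theorem 11, with $\eta=1/20$).

**(MM)** *If $P$ is holomorphic on $|z|\le2eR$ and $P(0)=1$, then $|P(z)|\ge M(P,2eR)^{-7}$ for all $|z|\le R$ outside a family of discs whose radii sum to at most $R/5$.*

The first lemma carries smallness from a real set to a disc.

**Lemma 4.1.** *Let $D$ be entire and let $A\subset[0,R]$ have measure $\ell>0$. Suppose that $\int_A|D|^2\le\eta^2\ell$ with $\eta>0$. For all integers $N\ge1$ and all $\rho\ge2R$,*
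$$M(D,R)\le2\eta\,(8eR/\ell)^N+2\,(4R/\rho)^NM(D,\rho).$$

*Proof.* The compact set $\{t\in[0,R]:|D(t)|\le2\eta\}$ has measure at least $3\ell/4$. Choosing points greedily from the left, we find $t_1<\dots<t_N$ in it with gaps of at least $\ell/(2N)$. On $|z|\le R$, the Lagrange interpolant of $D$ at these points is bounded by
$$2\eta\Big(\frac{4RN}{\ell}\Big)^{N-1}\sum_{j=1}^N\frac1{(j-1)!\,(N-j)!}\le2\eta\,(8eR/\ell)^N.$$
By Hermite's formula, the interpolation error equals
$$\frac1{2\pi i}\oint_{|\zeta|=\rho}\frac{D(\zeta)}{\zeta-z}\prod_{j=1}^N\frac{z-t_j}{\zeta-t_j}\,d\zeta,$$
which is bounded by the second term. $\square$

The next lemma solves the equation $D\approx0$ without any assumption on the zeros of $F$. For $f,g\in\mathcal E$ and $k<\infty$, let $k!\,\gamma$ be the $k$th cumulant of $g$ minus that of $f$, and put $Q(z)=\exp(\gamma(iz)^k)$. For $k=\infty$ put $Q=1$. In both cases $Q(z)=Q(\sigma z)^m$.

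**Lemma 4.2.** *There are $r_0\in(0,1]$ and $K_0\ge1$, depending only on $C_1,C_2,m,\sigma$, such that the following holds for all $f,g\in\mathcal E$.*

*(a) If $M(D,r_0)\le1/K_0$, then $M(G-QF,r_0/2)\le K_0M(D,r_0)$.*

*(b) If $R\ge2$ and $M(D,R)\le e^{-K_0R^2}$, then $M(G-QF,R/2)\le e^{-R^2}$. If also $k<\infty$, then $|\gamma|\le K_0R^{2-k}$.*

*Proof.* The constants below do not depend on $K_0$, which is chosen last. By (2.1), we can fix $r_0$ so that $|F-1|\le1/2$ on $|z|\le r_0$ for every $f\in\mathcal E$. Define the meromorphic functions
$$W=\frac G{QF},\qquad\vartheta(z)=\frac{D(z)}{F(z)G(\sigma z)^m}.$$
They satisfy
$$W(z)=W(\sigma z)^m(1+\vartheta(z)).\tag{4.1}$$

(a) Let $\eta=M(D,r_0)$. Both densities have mean zero, so $\log W(z)=\sum_{j\ge2,\,j\ne k}u_jz^j$ on $|z|\le r_0$. On this disc $|\vartheta|\le2^{m+1}\eta\le1/2$. Taking logarithms that vanish at zero in (4.1), we get
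$$\sum_{j\ge2,\,j\ne k}(1-m\sigma^j)u_jz^j=\log(1+\vartheta(z)).$$
Since $\inf_{j\ge2,\,j\ne k}|1-m\sigma^j|>0$, Cauchy's inequalities give $|u_j|\le\text{const.}\,\eta r_0^{-j}$. Therefore
$$M(W-1,r_0/2)\le\text{const.}\,\eta.\tag{4.2}$$
Wherever $|W-1|\le1/2$, we have $|G-QF|\le2|G||W-1|$. This proves (a).

(b) Let $J$ be the least integer with $\sigma^JR\le r_0/2$, so that $J\le\text{const.}\log R$. Put
$$P(z)=\prod_{j=0}^JF(\sigma^jz)G(\sigma^jz).$$
By (2.1) and $\sum_j\sigma^{2j}<\infty$, this product and all its subproducts are bounded by $e^{\text{const.}R^2}$ on $|z|\le2eR$.

The exceptional discs in (MM) have total diameter less than $R/2$. Some circle $|z|=s$ with $s\in[R/2,R]$ therefore avoids them. On that circle $P$, and hence each of its factors, has modulus at least $e^{-\text{const.}R^2}$. Iterating (4.1) gives
$$W(z)=W(\sigma^Jz)^{m^J}\prod_{j=0}^{J-1}\big(1+\vartheta(\sigma^jz)\big)^{m^j},\qquad|z|=s.$$
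Counted with multiplicity, there are at most $(J+1)m^J\le e^{\text{const.}R^2}$ factors. By (4.2) and the lower bounds just obtained, each is within $M(D,R)e^{\text{const.}R^2}$ of one. For large $K_0$ it follows that $|W-1|\le e^{(\text{const.}-K_0)R^2}\le1/2$ on the circle.

Thus $|G-QF|\le2|G||W-1|\le e^{-R^2}$ on the circle, and inside it by the maximum principle. On the circle we also have $|Q|\le2|G/F|\le e^{\text{const.}R^2}$. For $k<\infty$ the maximum of $|Q|$ there is $\exp(|\gamma|s^k)$, which gives the bound on $\gamma$. $\square$

*Proof of Theorem 3.1.* We take $c_0\le1/8$. Condition (3.1) implies $r^2\le c_0\log n$. By (2.3), we may assume that $r$, and hence $n$, is large.

Let $\Omega_n$ be the event
$$m\|\hat\Psi_1(\sigma\cdot)-\Psi_1(\sigma\cdot)\|_w+\|\hat\Psi_2-\Psi_2\|_w<\delta_n.$$
The left side has second moment at most $(m+1)^2/n$. So $\Omega_n^c$ has probability at most $(m+1)^2e^{-2\sqrt{\log n}}$, and by (2.3) its contribution to the risk is smaller than any power of $1/\log n$. On $\Omega_n$, identity (2.2) shows that $f_X\in\mathcal C_n$ and that
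$$\|\varphi(\sigma\cdot)^mD\|_w\le2\delta_n\qquad\text{for all }g\in\mathcal C_n.\tag{4.3}$$

Put $R=r/\sigma$ and $A=\{t\in[0,R]:|\varphi(\sigma t)|^m\ge n^{-1/4}\}$. The measure $\ell$ of $A$ satisfies $R/\ell=r/\ell_n(r)\le n^{1/8}$. By (4.3),
$$\ell^{-1}\int_A|D|^2\le4\pi(1+R^2)\,\ell^{-1}n^{1/2}\delta_n^2\le n^{-1/4}.$$
By (2.1), $M(D,\rho)\le\text{const.}\,e^{\text{const.}\rho^2}$. Apply Lemma 4.1 with $\eta=n^{-1/8}$, $\rho=4eR$ and $N=\lceil KR^2\rceil$. For a large constant $K$, its second term is at most $\frac12e^{-K_0R^2}$. By (3.1), its first term is at most $2n^{-1/8+\text{const.}\,c_0}$. For small $c_0$ this too is at most $\frac12e^{-K_0R^2}$. Hence Lemma 4.2(b) applies to every $g\in\mathcal C_n$.

Put $S=R^{1-2/k}$. For $k<\infty$ we have
$$\min\{1,|Q(t)-1|\}\le\text{const.}\min\{1,(|t|/S)^k\},$$
and for $k=\infty$ the left side is zero. We use this in (2.4) for $|t|\le R/2$. For $|t|>R/2$ we use $|\hat F-F|\le|F|$ and $|t|/S\ge1/2$. On $\Omega_n$ this gives, for all real $t$,
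$$|\hat F(t)-F(t)|\le\text{const.}\,|F(t)|\,(|t|/S)^{\min\{\beta,k\}}+e^{-R^2}1_{\{|t|\le R/2\}}.$$
By Parseval's identity, the squared error on $\Omega_n$ is at most $\text{const.}\{(C_1+L^2)R^{-2\beta_k}+Re^{-2R^2}\}$. $\square$

*Proof of Corollary 3.2.* In $\mathcal G$ we have $|\varphi|\ge1/2$ on a fixed neighbourhood of zero. So $r^2=c_0\log n/\log\log n$ satisfies (3.1) for large $n$. In $\mathcal H$, take $r^2=c\log n$ with $c=\min\{1/(4mB),c_0/\log(e/\tau)\}$. Then $\ell_n(r)\ge\tau r$, and (3.1) holds.

The claim about $\mathcal G'$ follows from its definition. A sub-Gaussian error has an entire $\varphi$ with $M(\varphi,\rho)\le e^{\text{const.}\rho^2}$ for $\rho\ge1$, so the last claim follows from (MM). $\square$

We turn to the lower bounds. Consider two hypotheses $(f_\theta,\varphi_\theta)$, $\theta=0,1$, and let TV be the total variation distance between the corresponding laws of the data. Under one of the two hypotheses, any given estimator has risk at least
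$$\tfrac14\|f_1-f_0\|_2^2\,(1-\mathrm{TV}).\tag{4.4}$$
We write $\Psi_{1,\theta},\Psi_{2,\theta}$ for the characteristic functions of the observations under hypothesis $\theta$.

**Lemma 4.3.** *Let $f_\theta\in\mathcal E$, and let $\varphi_\theta$ lie in a fixed class $\mathcal G$. If $\|\Psi_{j,1}-\Psi_{j,0}\|_2\le n^{-2}$ for $j=1,2$, then $\mathrm{TV}\to0$.*

*Proof.* For $0<u\le T_0$, the probability that $|\varepsilon_1|>2/u$ is at most $u^{-1}\int_{-u}^u(1-\operatorname{Re}\varphi_\theta)\le T_1u$. So each observation exceeds $x$ in modulus with probability at most $\text{const.}/x$. By the Cauchy–Schwarz inequality, the $L_1$-distance between its two densities is at most $\text{const.}(\sqrt x\,n^{-2}+1/x)$. Take $x=n^{4/3}$ and sum over the $2n$ observations. $\square$

**Lemma 4.4.** *Let $H$ be entire with $|H(x+iy)|\le e^{-a_1x^2+a_2y^2}$, where $a_1,a_2>0$. Let $0<b<1/(4a_2)$ and $t_0\in\mathbb R$. The function $h$ with $h^{ft}(t)=H(t-t_0)$ satisfies*
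$$|h^{(j)}(x)|\le\text{const.}\,(1+|t_0|)^je^{-bx^2},$$
*with a constant depending only on $a_1,a_2,b,j$.*

*Proof.* In $2\pi h^{(j)}(x)=\int(-it)^je^{-itx}H(t-t_0)\,dt$, move the contour to $\operatorname{Im}t=-x/(2a_2)$. This gives the bound $\text{const.}(1+|t_0|+|x|)^je^{-x^2/(4a_2)}$. $\square$

From now on, $\varphi_\triangle(t)=(1-T_1|t|/2)_+$ and $T=2/(\sigma T_1)$. The function $\varphi_\triangle$ is the transform of a Fejér density in $\mathcal G$. Both $\varphi_\triangle(t)$ and $\varphi_\triangle(\sigma t)$ vanish for $|t|\ge T$.

**Lemma 4.5.** *Fix $b>0$ and $s>1$, and put $R^2=4bs^2\log n/\log\log n$. For large $n$ there are real even functions $h=h_n$ with $\|h\|_2=1$ and $\int h=0$ that have the following properties.*

*(i) $|h^{(j)}(x)|\le\text{const.}\,R^je^{-bx^2}$ for each fixed $j$.*

*(ii) $|h^{ft}(t)|\le\text{const.}\exp(-\text{const.}(|t|-R)^2)$.*

*(iii) Let $f_*(x)\ge\text{const.}\,e^{-bx^2}$ be a fixed density and let $a_n\to0$. Then $f_*\pm a_nh$ are densities for large $n$, and $\mathrm{TV}\to0$ for the hypotheses $(f_*\pm a_nh,\varphi_\triangle)$.*

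*Proof.* Choose $\kappa$ with $1/(8bs^2)<\kappa<1/(8b)$. Put $N=\lfloor2\kappa R^2\rfloor$ and
$$H(z)=\big[(1+z/R)e^{-z/R}\big]^Ne^{-z^2/(8b)}.$$
Since $|(1+\zeta)e^{-\zeta}|\le e^{|\zeta|^2/2}$ for all complex $\zeta$,
$$|H(x+iy)|\le\exp\Big\{-\Big(\frac1{8b}-\kappa\Big)x^2+\Big(\frac1{8b}+\kappa\Big)y^2\Big\}.\tag{4.5}$$
Let $h^{ft}(t)$ be the positive multiple of $H(t-R)+H(-t-R)$ for which $\|h\|_2=1$. By $H(0)=1$, (4.5) and Cauchy's inequalities, $H\ge1/2$ on a fixed real neighbourhood of zero. The normalizing factor is therefore bounded. Properties (i) and (ii) follow from (4.5) and Lemma 4.4, and $h^{ft}(0)=0$.

For $|z|\le T+1$ and large $n$, we have $|H(z-R)|\le(e^2(T+1)/R)^N$. Moreover $N\log R\sim4bs^2\kappa\log n$, and $4bs^2\kappa>1/2$. Hence $h^{ft}$ and its derivative are $o(n^{-1/2})$ uniformly on $[-T,T]$.

By (i), $|a_nh|\le f_*/2$ for large $n$. Let $q$ be the density of the total error in either sample. Then $q^{ft}$ is Lipschitz and supported in $[-T,T]$. Also $(f_**q)(x)\ge\text{const.}/(1+x^2)$, because $f_**q$ is the convolution of a Fejér density with a density that is bounded away from zero on $[-1,1]$. The $\chi^2$-divergence for one observation is thus at most
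$$\text{const.}\int(1+x^2)(h*q)^2(x)\,dx=\text{const.}\int\Big(|h^{ft}q^{ft}|^2+|(h^{ft}q^{ft})'|^2\Big)=o(1/n).$$
The $\chi^2$-divergence for the whole data set tends to zero, which proves (iii). $\square$

*Proof of Theorem 3.3.* Let $v=1/(4C_2)$, let $g_v$ be the $N(0,v)$ density, and put $\Phi(t)=e^{-vt^2/2}$. Since $g_v(x)$ is proportional to $e^{-2C_2x^2}$, there is $C_g=C_g(\beta,C_2)$ with $|g_v^{(j)}(x)|\le C_ge^{-3C_2x^2/2}$ for $j\le\beta$. We set $C_1^*=3C_g$. The inequality $\frac32(x-u)^2\ge x^2-3u^2$ shows that, for a positive measure $\mu$ and $j\le\beta$,
$$\int e^{3C_2u^2}\mu(du)\le2\quad\Longrightarrow\quad|(\mu*g_v)^{(j)}(x)|\le2C_ge^{-C_2x^2}.\tag{4.6}$$

**Part (a).** Let $\chi$ be a smooth, even, compactly supported real function that equals $0$ near $0$, equals $1$ near $\pm\sigma$, and equals $m$ near $\pm1$. Put
$$\lambda_0(t)=1-\frac\delta2+\frac\delta2e^{-|t|},\qquad\lambda_1=\lambda_0e^{\eta\chi}.$$
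The difference $\lambda_1-\lambda_0$ is smooth and even, and has a fixed compact support that omits zero. It and its first two derivatives are $O(\eta)$. Its inverse transform is therefore real, integrates to zero, and is $O(\eta/(1+x^2))$.

For a small fixed $\eta>0$, the Cauchy component of $\lambda_0$ dominates this inverse transform, so $\lambda_1$ is a characteristic function. For small $\eta$ we also have $|\lambda_\theta(t)-1|\le\delta\min\{1,|t|\}$.

Let $R^2=K\log n$ and define
$$\varphi_\theta(t)=\varphi_*(t)\lambda_\theta(t/R),\qquad f_\theta(x)=g_v(x)\big[1+aR^{-\beta}e^{-\theta m\eta}(\cos Rx-\Phi(R))\big].$$
For small fixed $a>0$ and large $n$, we have $f_\theta\in\mathcal F$ and $\varphi_\theta\in\mathcal N(\varphi_*,\delta)\subset\mathcal G_{T_0,T_1+1}$.

Put $\xi_1(t)=\chi(t/R)$ and $\xi_2(t)=m\chi(\sigma t/R)$. Then $|\Psi_{j,1}-\Psi_{j,0}|\le|F_1e^{\eta\xi_j}-F_0|$, and
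$$F_1e^{\eta\xi_j}-F_0=\Phi\,(e^{\eta\xi_j}-1)+aR^{-\beta}\Big[\frac{\Phi(\cdot-R)+\Phi(\cdot+R)}2-\Phi(R)\Phi\Big](e^{\eta(\xi_j-m)}-1).$$
For some fixed $c>0$, both $\xi_j$ vanish on $|t|\le cR$ and equal $m$ on $||t|-R|\le cR$. The right side thus has $L_2$-norm $O(e^{-\text{const.}R^2})$, which is below $n^{-2}$ for large $K$. Since $\|f_1-f_0\|_2\asymp R^{-\beta}$, Lemma 4.3 and (4.4) prove (a).

**Part (b) for $k=\infty$.** Apply Lemma 4.5 with $b=2C_2$, $s=2$ and $f_*=g_v$. For small fixed $a>0$ and large $n$, the densities $g_v\pm aR^{-\beta}h$ lie in $\mathcal F$. The claim follows from (4.4).

**Part (b) for $k=2$.** Let $X_1\sim N(0,v+\theta\kappa)$ and $\varepsilon_1\sim N(0,(2-\theta)\kappa)$. For small fixed $\kappa>0$ the targets lie in $\mathcal F$, by (4.6), and the errors lie in $\mathcal G$. Under both hypotheses all observations are $N(0,v+2\kappa)$. So the risk is bounded away from zero.

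**Part (b) for $3\le k<\infty$.** We move part of the $k$th cumulant from the error to the target. This can be done exactly with laws that have exponential tails. We then restore the Gaussian envelope while preserving many moments.

*Step 1: two laws that differ in one cumulant only.* Let $\zeta_\theta$ be the real function with transform $\exp(-t^{2k}+\theta(it)^k)$. Then $\int\zeta_\theta=1$, and a contour shift gives $|\zeta_\theta(x)|\le\text{const.}\,e^{-2|x|}$. For the Laplace density $l_s(x)=\frac s2e^{-s|x|}$ with a small fixed $s>0$,
$$\Big|\frac{(l_s*\zeta_\theta)(x)}{l_s(x)}-1\Big|\le\int(e^{s|u|}-1)|\zeta_\theta(u)|\,du\le\frac12.$$
So $q_\theta=l_s*\zeta_\theta$ is a probability density. It has mean zero, and $q_1^{ft}(t)=e^{(it)^k}q_0^{ft}(t)$. Its tails are exponential, so there are $B_0,u_0>0$ with $\int e^{ux}q_\theta(x)\,dx\le e^{B_0u^2}$ for $|u|\le u_0$.

*Step 2: sums and truncation.* We will fix small positive constants $\kappa,\kappa',a$, in this order, and then a large constant $K$. All statements below are for large $n$. Put
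$$N=\lceil K\log n/\log\log n\rceil,\qquad R=\sqrt{N/\kappa},\qquad\gamma=\kappa R^{2-k},\qquad Q(t)=e^{\gamma(it)^k}.$$
Let $\mu_\theta$ be the law of $R^{-1}$ times a sum of $N$ independent variables with density $q_\theta$, and let $\Lambda_\theta$ be its characteristic function. Then $\Lambda_1=Q\Lambda_0$, and
$$\int e^{ux}\mu_\theta(dx)\le e^{B_0\kappa u^2}\qquad\text{for }|u|\le u_0R.\tag{4.7}$$
With $x_0=2B_0\kappa u_0R$, Chernoff's bound gives $\mu_\theta(\{|u|>x\})\le2e^{-x^2/(4B_0\kappa)}$ for $0\le x\le x_0$. Let $\mu_\theta'$ be the restriction of $\mu_\theta$ to $[-x_0,x_0]$. Choose $\kappa$ so small that
$$\int e^{3C_2u^2}\mu_\theta'(du)\le2,\qquad\int|u|\,\mu_\theta(du)\le\sqrt{2B_0\kappa}\le\frac{\min\{1,T_1\}}2,\qquad4k\kappa\le\frac v{40}.\tag{4.8}$$
Then $\mu'_\theta([-1,1])\ge1/2$. Together with (4.6), this shows that $p_\theta=\mu_\theta'*g_v$ satisfies
$$p_\theta(x)\ge\tfrac12g_v(|x|+1)\ge\text{const.}\,e^{-3C_2x^2},\qquad|p_\theta^{(j)}(x)|\le2C_ge^{-C_2x^2}\quad(j\le\beta).\tag{4.9}$$

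*Step 3: restoring the moments.* Define
$$U_\theta(z)=e^{-vz^2/4}\int_{|u|>x_0}e^{izu}\mu_\theta(du),$$
and put $r=\kappa'R$ with $\kappa'\le u_0/4$. By (4.7), for small $\kappa'$,
$$M(U_\theta,r)\le2\exp\big\{vr^2/4-(u_0R-r)x_0+B_0\kappa u_0^2R^2\big\}\le e^{-r^2}.$$
Let $V_\theta$ be the Taylor polynomial of $U_\theta$ at zero of degree $d=\lfloor vr^2/10\rfloor$. Cauchy's inequalities give
$$|V_\theta(z)|\le(d+1)e^{-r^2}\max\{1,|z|/r\}^d\le e^{-r^2/2}e^{v|z|^2/20}.$$
Define the real function $\rho_\theta$ by $\rho_\theta^{ft}(z)=e^{-vz^2/4}V_\theta(z)$. Then
$$|\rho_\theta^{ft}(x+iy)|\le e^{-r^2/2}e^{-vx^2/5+3vy^2/10}.$$
Since $3C_2<10/(12v)$, Lemma 4.4 yields
$$|\rho_\theta^{(j)}(x)|\le\text{const.}\,e^{-r^2/2}e^{-3C_2x^2}.\tag{4.10}$$

*Step 4: an oscillating component.* Put $t_0=\gamma^{-1/k}\asymp R^{1-2/k}$ and
$$P(z)=\sum_{j=0}^N\frac{(\gamma(iz)^k)^j}{j!}.$$
For $|z|\le R$ we have $|P(z)|\le e^{\gamma|z|^k}\le e^{\kappa|z|^2}$. For $|z|>R$ we have $|P(z)|\le(|z|/R)^{kN}e^N\le e^{k\kappa|z|^2}$. For $|z|\le2t_0$ we have $|P(z)|\le e^{2^k}$, and otherwise $|z|\le2|z\mp t_0|$. Hence, for all $z$ and either sign,
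$$|P(z)|\le\exp\big(2^k+4k\kappa|z\mp t_0|^2\big).$$
Define real functions $h_\theta$ by $h_\theta^{ft}=\Xi P^\theta$, where
$$\Xi(z)=(z/t_0)^2\big[e^{-v(z-t_0)^2/4}+e^{-v(z+t_0)^2/4}\big].$$
By (4.8), the summand of $h_\theta^{ft}$ centred at $\pm t_0$ is bounded at $\pm t_0+x+iy$ by $\text{const.}\,e^{-vx^2/5+3vy^2/10}$. Lemma 4.4 gives
$$|h_\theta^{(j)}(x)|\le\text{const.}\,t_0^j\,e^{-3C_2x^2}.\tag{4.11}$$

*Step 5: the hypotheses.* Put
$$f_\theta=p_\theta+\rho_\theta+at_0^{-\beta}h_\theta,\qquad\varphi_\theta=\varphi_\triangle\Lambda_{1-\theta}.$$
By (4.8), $\varphi_\theta\in\mathcal G$. By (4.9)–(4.11), for small $a$ the function $f_\theta$ is nonnegative and obeys the derivative bounds of $\mathcal F$. Its transform is
$$F_\theta=\Phi\Lambda_\theta+e^{-vt^2/4}(V_\theta-U_\theta)+at_0^{-\beta}\Xi P^\theta.\tag{4.12}$$
The last two terms are $O(t^2)$ at zero. So $f_\theta$ has mass one and mean zero, and $f_\theta\in\mathcal F$.

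Let $\tilde F=\Phi\Lambda_0+at_0^{-\beta}\Xi$. Bounding the two Taylor remainders, and using $\gamma\le\kappa/R$, we find on $[-T,T]$ that
$$|F_\theta-Q^\theta\tilde F|\le2(T/r)^{d+1}+\text{const.}(\gamma T^k)^{N+1}\le e^{-c_1N\log N},$$
where $c_1>0$ does not depend on $K$. For large $K$ this is at most $n^{-3}$.

Since $Q(\sigma t)^m=Q(t)$, neither $Q^\theta\tilde F\varphi_\theta$ nor $Q^\theta\tilde F\varphi_\theta(\sigma\cdot)^m$ depends on $\theta$. The error transforms vanish outside $[-T,T]$. Lemma 4.3 therefore gives $\mathrm{TV}\to0$.

*Step 6: separation.* On the real line, $|U_\theta|\le U_\theta(0)\le e^{-r^2}$ and $|\rho_\theta^{ft}|\le e^{-r^2/2}$. By (4.12), uniformly in real $t$,
$$F_1-F_0=\Phi\Lambda_0(Q-1)+at_0^{-\beta}\Xi(P-1)+O(e^{-r^2/2}).$$
On $[1/2,1]$ we have $|\Lambda_0|\ge1/2$ and $|Q-1|\asymp t_0^{-k}$, while the second term is exponentially small in $t_0^2$. On $[t_0,t_0+1]$ the first term is exponentially small in $t_0^2$, while $\Xi\ge e^{-v/4}$ and $P\to\exp(i^k)\ne1$ uniformly. Thus
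$$\|f_1-f_0\|_2^2\ge\text{const.}\,(t_0^{-2k}+t_0^{-2\beta})\ge\text{const.}\,R^{-2\beta_k}.$$
Since $R^2\asymp\log n/\log\log n$, (4.4) completes the proof. $\square$

*Proof of Corollary 3.4.* We combine Corollary 3.2 and Theorem 3.3, using two inclusions. If $\varphi_*\in\mathcal H_{B,\tau}$, then $\mathcal N(\varphi_*,\delta)\subset\mathcal H_{B',\tau}$ with $B'=B-\log(1-\delta)$. For the symmetrized gamma law $\varphi_*(t)=(1+s^2t^2)^{-\alpha/2}$, we have $\mathcal N(\varphi_*,\delta)\subset\mathcal G'$ when $s$ and $\delta$ are small, because $C<1$. $\square$

*Proof of Theorem 3.5.* Put $\omega^2=4C_2\log n/\log\log n$.

**Upper bound.** We work on $\Omega_n$, and all bounds are uniform in $f_X\in\mathcal S$, $f_\varepsilon\in\mathcal G$ and $g\in\mathcal C_n$. We have $|\varphi(\sigma t)|\ge1/2$ on a fixed interval $A\subset[0,r_0]$. By (4.3), Lemma 4.1 applies with $R=r_0$ and $\eta=\text{const.}\,\delta_n$. Taking $N=\lceil2\log n/\log\log n\rceil$ and $\rho=\sqrt N$, we obtain $M(D,r_0)\le n^{-1/2+o(1)}$. Lemma 4.2(a) then gives
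$$M(G-F,r_0/2)\le n^{-1/2+o(1)}.$$

By (2.1), the function $(G-F)(z)e^{z^2/(8C_2)}$ is bounded by $2C_3e^{|z|^2/(8C_2)}$. Apply Hadamard's three circles theorem to it with radii $r_0/2\le|t|\le\omega$. For real $t$ and $u=t^2/\omega^2$, we get
$$\begin{aligned}\log|G(t)-F(t)|&\le\log(2C_3)+\frac{\omega^2-t^2}{8C_2}-\Big(\frac12-o(1)\Big)\frac{\log(\omega/|t|)}{\log(2\omega/r_0)}\log n\\&=\log(2C_3)+\frac{\omega^2}{8C_2}\big\{1-u+(1-o(1))\log u\big\}.\end{aligned}$$
Fix $s\in(0,1)$. For $u\le s^2$ and large $n$, the expression in braces is below a negative constant. Hence $|G-F|\le e^{-\text{const.}\,\omega^2}$ on $[-s\omega,s\omega]$. By (2.4),
$$E\|\hat f_X-f_X\|_2^2\le\frac1{2\pi}\int_{|t|>s\omega}|F|^2+o(\omega^{-2\beta})\le\frac{L^2-I(s\omega)}{(s\omega)^{2\beta}}+o(\omega^{-2\beta}),$$
where
$$I(y)=\inf_{f\in\mathcal E}\frac1{2\pi}\int_{-y}^y|t|^{2\beta}|F(t)|^2dt.$$

The functions $f(x)e^{C_2x^2}$, $f\in\mathcal E$, form a weak-$*$ compact subset of $L_\infty$. So every sequence in $\mathcal E$ has a subsequence whose transforms converge pointwise to the transform of a member of $\mathcal E$. Applying this and Fatou's lemma to near-minimizers gives $I(y)\to L_0^2$ as $y\to\infty$. Letting $s\uparrow1$ proves the upper bound.

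**Lower bound.** Mix a near-minimizer of $|\cdot|_\beta$ in $\mathcal E$ with a small proportion of the density $\sqrt{C_2/\pi}\,e^{-C_2x^2}$. This gives $f_*\in\mathcal E$ with $|f_*|_\beta<L$ arbitrarily close to $L_0$ and, for some $c>0$,
$$c\,e^{-C_2x^2}\le f_*(x)\le(C_1-c)e^{-C_2x^2}.$$
Fix $s>1$ and $a>0$ with $a^2<L^2-|f_*|_\beta^2$. Take $h$ from Lemma 4.5 with $b=C_2$, so that $R=s\omega$. By (i), $f_\pm=f_*\pm aR^{-\beta}h\in\mathcal E$ for large $n$.

By (ii), $R^{-\beta}|h|_\beta\to1$, and $R^{-\beta}|t|^\beta h^{ft}(t)\to0$ weakly in $L_2$. Thus $|f_\pm|_\beta^2\to|f_*|_\beta^2+a^2<L^2$, so $f_\pm\in\mathcal S$ for large $n$. Property (iii) and (4.4) give
$$\mathcal R_n(\mathcal S,\mathcal G)\ge(1-o(1))\,a^2(s\omega)^{-2\beta}.$$
Here $s$ can be taken arbitrarily close to $1$, and $a^2$ arbitrarily close to $L^2-L_0^2$. $\square$
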